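\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eR}{\widehat{\mathfrak R}_n^m}
\newcommand{\F}{\mathcal F}
\newcommand{\mH}{\mathcal H}
\newcommand{\mK}{\mathcal K}
\newcommand{\mP}{\mathcal P}
\newcommand{\mX}{\mathcal X}
\newcommand{\sW}{\mathsf W}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\enspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
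\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Forward Proof of the Koopman Generalization Bounds\\
for Multitask Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the three Rademacher complexity bounds of
Mohammadigohari, Borsani, and Di Fatta for deep multi-output networks: the
invertible Sobolev bound, the injective Sobolev bound, and the Brownian bound.
The hypotheses are the same and the constants are no larger. The original
argument pulls the terminal map back through a chain of function spaces. We
push the signed sample forward and follow one number, its kernel discrepancy.
In the Sobolev regime, a single integral computation handles the bias, the
weight matrix, and the increase in width. It yields one explicit inequality
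that implies both Sobolev theorems, without invoking a trace theorem. In the
Brownian regime, one substitution handles the whole network, and the
Cameron--Martin description of the hypothesis space is not needed.
\end{abstract}

\section{Introduction}

Most capacity bounds for deep networks see a weight matrix only through its
norms \citep{neyshabur2015,golowich2020}. The Koopman bounds of
\citet{hashimoto2024} also see its determinant, and so they reward
well-conditioned layers. \citet{mbd2026}, cited below as MBD, prove bounds of
this kind for multi-output networks whose terminal map lies in a vector-valued
reproducing kernel Hilbert space (RKHS). Their main results cover Sobolev
spaces with invertible weights (Theorem~1), Sobolev spaces with injective
weights (Theorem~2), and a one-dimensional Brownian space (Theorem~3).

The proofs in MBD compose the terminal map with one layer after another,
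showing each time that the result lies in the next function space and
estimating its norm. For a widening layer this calls for the Sobolev trace
theorem. For the Brownian kernel it calls for a complete description of the
RKHS. Yet the Rademacher complexity involves only $n$ points, and we show that
it is easier to move the points than the functions.

\step{Forward viewpoint.}
Attach the Rademacher vectors $\eps_1,\ldots,\eps_n$ to the sample points and
carry the points through the network. If they occupy positions
$\bz=(z_1,\ldots,z_n)$ at layer $l$, put
\[
N_l(\bz)=\sup_{\|h\|_{\mH_l}\le1}
\Bigl|\sum_{i}\langle\eps_i,h(z_i)\rangle\Bigr|,
\]
where $\mH_l$ is the space assigned to that layer. At the last layer this is
the quantity to be bounded, and at the input its second moment is a trace. An
activation multiplies it by at most its Koopman norm, by definition. Only the
affine maps require a calculation. In a Sobolev space, $N_l^2$ is a weighted
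integral of a trigonometric polynomial. After the map $z\mapsto Wz+a$, the
polynomial does not depend on $a$ and is constant along $\ker W^\top$. The
added dimensions therefore integrate out exactly.

\step{Interval viewpoint.}
The Brownian kernel is the length of the overlap of two intervals with an
endpoint at the origin. A continuous monotone map fixing the origin preserves
this family of intervals and only reweights length. In the Brownian regime the
entire hidden network is such a map, so there is no need to separate its layers.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{One computation for both Sobolev bounds.}
Lemma~\ref{lem:affine} replaces five lemmas of MBD (A.2--A.6: translation,
invertible pullback, restriction, pullback on the range, and their
combination), together with the trace theorem on which they rely. It leads to
Theorem~\ref{thm:sobolev}, whose proof uses no Sobolev space on a subspace and
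no Fourier transform of a composed function.

\item \textbf{The original statements at full strength.}
For constant width, Theorem~\ref{thm:sobolev} is exactly Theorem~1 of MBD. For
increasing width it has an explicit number where their Theorem~2 has an
unevaluated restriction norm. One test function shows that our bound implies
theirs, and it can be strictly smaller.

\item \textbf{The Brownian bound from the kernel alone.}
One substitution replaces the Cameron--Martin characterization and the two
composition estimates of MBD (Lemmas B.2--B.4).
\end{itemize}

\section{Related Work}

\paragraph{Koopman bounds.}
The layerwise Koopman factorization and its determinant factors are due to
\citet{hashimoto2024}, who treat scalar outputs with invertible or injective
weights. \citet{mdnp2025} give a multitask version. In both papers the cost of
widening is a ratio of norms that depends on the downstream function; MBD make
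it uniform by means of the trace theorem. All three work backward from the
terminal map. They close with the second-moment estimate for kernel classes
\citep{bartlett2002}, and so do we.

\paragraph{Forward propagation and kernel discrepancies.}
The idea of moving kernel sections forward is not new. It is the action of the
Perron--Frobenius operator, the adjoint of the Koopman operator.
\citet{hashimoto2023} use it to bound the Rademacher complexity of deep kernel
models, with the operator norms either imposed as constraints or expressed
through Gram matrices. That work is the closest to ours in method. The
equivalence between bounded composition and domination of kernels is classical
\citep{aronszajn1950,paulsen2016}. The quantity $N_l$ is the norm underlying
the maximum mean discrepancy, applied to vector weights, and its kernel and
Fourier expressions are standard \citep{sriperumbudur2010,gretton2012}. Our
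contribution is to carry out the layer estimates on this side of the duality,
where most of the auxiliary results of MBD become unnecessary.

\paragraph{Trace constants and Brownian features.}
The rescaling of normal frequencies in Lemma~\ref{lem:affine} is borrowed from
the usual Fourier proof of the trace theorem. The number it produces is the
square of the sharp trace constant of \citet{pak2011}; see also
\citet{pak2019}, \citet{einav2012}, and \citet{geba2012}. We claim no novelty
for this constant or its sharpness. The interval formula for the Brownian
kernel is also classical, and a signed version is Lemma~B.1 of MBD. Whatever we
need of these facts is proved below.

\section{Preliminaries}

We recall the setting of MBD and define the quantity followed in the proofs.

\subsection{Notation and function spaces}

We write $|\cdot|$ for the Euclidean norm of a real or complex vector,
$\|\cdot\|$ for an operator norm, and
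\[
\rho(\omega)\coloneqq1+|\omega|^2 .
\]
A map applied to a tuple $\bz=(z_1,\ldots,z_n)$ acts on each entry. Fix a
symmetric positive definite task matrix $M\in\R^{m\times m}$. For a scalar
positive semidefinite kernel $k$, the RKHS $\mH$ of $kM$ consists of
$\R^m$-valued functions and satisfies
$\langle h,k(\cdot,z)My\rangle_{\mH}=\langle y,h(z)\rangle$ for $y\in\R^m$.

Normalize the Fourier transform by
$h(x)=\int e^{\ii\omega\cdot x}\,\widehat h(\omega)\dd\omega$. The bounds of
MBD do not depend on this choice (Remark~\ref{rem:normalization}). For $s>d/2$,
the Sobolev space $H_M^s(\R^d)$ has norm and scalar kernel
\begin{equation}\label{eq:kernel}
\|h\|^2=\int_{\R^d}\rho(\omega)^s\,
\widehat h(\omega)^*M^{-1}\widehat h(\omega)\dd\omega,
\qquad
k_s(x,x')=\int_{\R^d}e^{\ii\omega\cdot(x-x')}\rho(\omega)^{-s}\dd\omega .
\end{equation}
Indeed, the reproducing identity for $k_sM$ is the Fourier inversion formula.

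\subsection{Rademacher complexity and kernel discrepancy}

Fix a sample $\bx=(x_1,\ldots,x_n)$ in the input domain $\mX$. With
$\eps_1,\ldots,\eps_n$ independent and uniform on $\{-1,1\}^m$, the empirical
Rademacher complexity of a class $\F$ is
\[
\eR(\F)\coloneqq\frac1n\,\E\sup_{f\in\F}
\Bigl|\sum_{i=1}^n\langle\eps_i,f(x_i)\rangle\Bigr|.
\]

\begin{definition}[Kernel discrepancy]
Given $\eps_1,\ldots,\eps_n\in\R^m$, an RKHS $\mH$, and a tuple $\bz$ of $n$
points in its domain, let
\[
N_{\mH}(\bz)\coloneqq\sup_{\|h\|_{\mH}\le1}
\Bigl|\sum_{i=1}^n\langle\eps_i,h(z_i)\rangle\Bigr|.
\]
\end{definition}

Each class in this paper has the form
$\F=\{g\circ\Phi:\|g\|_{\mH}\le B_g,\ \Phi\in\mP\}$, where $B_g>0$ and $\mP$ is
a nonempty family of hidden maps. Taking the supremum over $g$ first gives
\begin{equation}\label{eq:forward}
\eR(\F)=\frac{B_g}{n}\,\E\sup_{\Phi\in\mP}N_{\mH}\bigl(\Phi(\bx)\bigr).
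\end{equation}

\subsection{Deep networks in the Sobolev regime}\label{sec:networks}

Fix widths $1\le d_0\le\cdots\le d_L$, let $\mX\subset\R^{d_0}$, and put
$q_l\coloneqq d_l-d_{l-1}$. The orders satisfy
\begin{equation}\label{eq:orders}
s_l>\frac{d_l}{2}\quad(0\le l\le L),
\qquad
s_{l-1}\le s_l-\frac{q_l}{2}\quad(1\le l\le L).
\end{equation}
Write $\mH_l\coloneqq H_M^{s_l}(\R^{d_l})$ and $N_l\coloneqq N_{\mH_l}$. For
$C,D>0$, let $\sW\coloneqq\sW_1\times\cdots\times\sW_L$, assumed nonempty, where
\[
\sW_l\coloneqq\bigl\{W\in\R^{d_l\times d_{l-1}}:
\|W\|\le C,\ \det(W^\top W)^{1/2}\ge D\bigr\}.
\]
All these matrices are injective. Given activations
$\sigma_l:\R^{d_l}\to\R^{d_l}$, the class $\F_{\mathrm S}$ consists of the
networks
\[
g\circ A_L\circ\sigma_{L-1}\circ A_{L-1}\circ\cdots\circ\sigma_1\circ A_1,
\qquad A_l(z)=W_lz+a_l,
\]
with $W_l\in\sW_l$, arbitrary $a_l\in\R^{d_l}$, and $\|g\|_{\mH_L}\le B_g$. The
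two standing hypotheses are those of MBD.

\begin{assumption}[Activations]\label{as:activation}
For $1\le l<L$, the Koopman operator $\mK_{\sigma_l}h\coloneqq h\circ\sigma_l$
is bounded on $\mH_l$.
\end{assumption}

\begin{assumption}[Input kernel]\label{as:diagonal}
We have $k_{s_0}(x,x)\le\kappa$ for all $x\in\mX$.
\end{assumption}

\section{Vector-Valued Sobolev Bounds}

For $1\le l\le L$ and injective $W\in\R^{d_l\times d_{l-1}}$, define $c_l$ and
$\Lambda_l(W)>0$ by
\begin{equation}\label{eq:Lambda}
c_l\coloneqq\int_{\R^{q_l}}\rho(\zeta)^{-s_l}\dd\zeta,
\qquad
\Lambda_l(W)^2\coloneqq\frac{c_l}{\det(W^\top W)^{1/2}}\,
\sup_{\eta\in\ran W}
\frac{\rho(W^\top\eta)^{s_{l-1}}}{\rho(\eta)^{s_l-q_l/2}} .
\end{equation}
The space $\R^0$ carries unit mass, so $c_l=1$ when $q_l=0$. Both quantities
are finite, by \eqref{eq:orders} and the inequality
$\rho(W^\top\eta)\le\max\{1,\|W\|^2\}\rho(\eta)$.

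\begin{theorem}[Unified Sobolev bound]\label{thm:sobolev}
Under \eqref{eq:orders} and Assumptions~\ref{as:activation}
and~\ref{as:diagonal},
\[
\eR(\F_{\mathrm S})\le
B_g\sqrt{\frac{\kappa\Tr M}{n}}\;
\prod_{l=1}^{L-1}\|\mK_{\sigma_l}\|\;
\sup_{(W_1,\ldots,W_L)\in\sW}\;\prod_{l=1}^L\Lambda_l(W_l).
\]
\end{theorem}

The next two statements have the same hypotheses. Appendix~\ref{app:sobolev}
contains the proofs.

\subsection{Invertible networks}

When all widths equal $d$, condition \eqref{eq:orders} reads
$d/2<s_0\le\cdots\le s_L$.

\begin{corollary}[Theorem~1 and Corollary~1 of MBD]\label{cor:inv}
If all widths equal $d$, then
\[
\eR(\F_{\mathrm S})\le
B_g\sqrt{\frac{\kappa\Tr M}{n}}\,
\prod_{l=1}^{L-1}\|\mK_{\sigma_l}\|\,
\sup_{\sW}\prod_{l=1}^L
\left[\frac1{|\det W_l|^{1/2}}\sup_{\omega\in\R^d}
\left(\frac{\rho(W_l^\top\omega)^{s_{l-1}}}{\rho(\omega)^{s_l}}\right)^{1/2}
\right].
\]
If also all orders equal $s$, each bracket is at most $\max\{1,C^s\}/D^{1/2}$.
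\end{corollary}

\subsection{Injective networks}

For a subspace $S\subset\R^{d_l}$, define $H_M^s(S)$ in orthonormal coordinates
on $S$. MBD state their injective bound in terms of
\[
G_l\coloneqq\sup_{W\in\sW_l}\;\sup_{\|h\|_{\mH_l}\le1}
\bigl\|h|_{\ran W}\bigr\|_{H_M^{s_{l-1}}(\ran W)} .
\]

\begin{corollary}[Theorem~2 of MBD]\label{cor:inj}
For all widths $d_0\le\cdots\le d_L$,
\[
\eR(\F_{\mathrm S})\le
B_g\sqrt{\frac{\kappa\Tr M}{n}}\,
\prod_{l=1}^{L-1}\|\mK_{\sigma_l}\|\,
\sup_{\sW}\prod_{l=1}^L
\left[\frac{G_l}{\det(W_l^\top W_l)^{1/4}}\sup_{\omega\in\ran W_l}
\left(\frac{\rho(W_l^\top\omega)}{\rho(\omega)}\right)^{s_{l-1}/2}\right].
\]
\end{corollary}

\begin{remark}[Comparison of the constants]\label{rem:constants}
In fact $G_l=\sqrt{c_l}$, so $G_l$ is finite (Appendix~\ref{app:byproduct}).
Theorem~\ref{thm:sobolev} can still be strictly stronger than
Corollary~\ref{cor:inj}, because it uses any slack in \eqref{eq:orders}. For
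$W=(2,0)^\top$, $s_0=1$, and $s_1=9/2$, we have $\Lambda_1(W)=G_1$, whereas
the bracket in the corollary equals $2G_1$.
\end{remark}

\begin{remark}[Fourier normalization]\label{rem:normalization}
Another normalization multiplies all Sobolev norms in dimension $d$ by a
constant $\alpha_d$. For a given class of functions, this multiplies $B_g$ by
$\alpha_{d_L}$, $\sqrt\kappa$ by $1/\alpha_{d_0}$, and $G_l$ by
$\alpha_{d_{l-1}}/\alpha_{d_l}$, and it leaves $\|\mK_{\sigma_l}\|$ unchanged.
These factors cancel, so both corollaries hold in every normalization.
\end{remark}

\section{Vector-Valued Brownian Bound}

Now let $\mX=[-R,R]$, and let $\mH_{\mathrm B}$ be the RKHS of
$k_{\mathrm B}M$ on $\mX$, where
\[
k_{\mathrm B}(x,x')\coloneqq\tfrac12\bigl(|x|+|x'|-|x-x'|\bigr).
\]

\begin{theorem}[Brownian bound]\label{thm:brownian}
Let $\mP$ be a nonempty family of injective $C^1$ maps $\Phi:\mX\to\mX$ with
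$\Phi(0)=0$, and let
$\F_{\mathrm B}\coloneqq
\{g\circ\Phi:\|g\|_{\mH_{\mathrm B}}\le B_g,\ \Phi\in\mP\}$. Then
\[
\eR(\F_{\mathrm B})\le
B_g\sqrt{\frac{R\Tr M}{n}}\;\sup_{\Phi\in\mP}\|\Phi'\|_\infty^{1/2}.
\]
\end{theorem}

\begin{corollary}[Theorem~3 of MBD]\label{cor:brownian}
Let $0<D\le C\le1$, and let $\sigma_1,\ldots,\sigma_{L-1}$ be $C^1$
diffeomorphisms of $\mX$ that fix $0$. If $\mP$ consists of the maps
$W_L\circ\sigma_{L-1}\circ\cdots\circ\sigma_1\circ W_1$ with scalar weights
$D\le|W_l|\le C$, then
\[
\eR(\F_{\mathrm B})\le
B_g\sqrt{\frac{R\Tr M}{n}}\;
\prod_{l=1}^{L-1}\|\sigma_l'\|_\infty^{1/2}\;
\sup_{D\le|W_1|,\ldots,|W_L|\le C}\;\prod_{l=1}^L|W_l|^{1/2}.
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:brownian}.

\section{Limitations}

The Sobolev bounds still require injective weights and bounded activation
operators, and the Brownian bound remains one-dimensional. For a square matrix,
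our affine estimate is the adjoint form of the change of variables of
\citet{hashimoto2024}. The saving comes from the fact that, in this form, the
same computation also covers biases and widening. We do not revisit the results
of MBD on shared operator learning or their experiments, neither of which is
used in the three complexity theorems.

\section{Conclusion}

The three complexity bounds of MBD follow from tracking the kernel discrepancy
of the signed sample through the network. Each regime needs only an integral
formula for its kernel and a change of variables in that integral. In
particular, the invertible and injective Sobolev bounds follow from a single
inequality with explicit factors for the affine layers.

\appendix

\section{Proofs of the Sobolev Bounds}\label{app:sobolev}

\subsection{Two facts about the discrepancy}

\begin{lemma}[Kernel formula]\label{lem:gram}
If $\mH$ is the RKHS of $kM$, then
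\begin{equation}\label{eq:gram}
N_{\mH}(\bz)^2=\Bigl\|\sum_i k(\cdot,z_i)M\eps_i\Bigr\|_{\mH}^2
=\sum_{i,j}k(z_i,z_j)\,\eps_i^\top M\eps_j .
\end{equation}
If the $\eps_i$ are independent Rademacher vectors and $\bz$ is fixed with
$k(z_i,z_i)\le\kappa$ for all $i$, then
$\E N_{\mH}(\bz)\le\sqrt{n\kappa\Tr M}$.
\end{lemma}

\begin{proof}
The sum $\sum_i\langle\eps_i,h(z_i)\rangle$ is the inner product of $h$ with
$\sum_ik(\cdot,z_i)M\eps_i$, which gives \eqref{eq:gram}. For Rademacher
vectors, $\E\,\eps_i^\top M\eps_j$ equals $\Tr M$ if $i=j$ and $0$ otherwise.
Hence $(\E N_{\mH}(\bz))^2\le\E N_{\mH}(\bz)^2\le n\kappa\Tr M$.
\end{proof}

\begin{lemma}[Affine step]\label{lem:affine}
Let $A(z)=Wz+a$, with $W\in\R^{d_l\times d_{l-1}}$ injective and
$a\in\R^{d_l}$. For all $\eps_1,\ldots,\eps_n\in\R^m$ and
$\bz\in(\R^{d_{l-1}})^n$,
\[
N_l\bigl(A(\bz)\bigr)\le\Lambda_l(W)\,N_{l-1}(\bz).
\]
\end{lemma}

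\begin{proof}
Put
\[
P(\xi)\coloneqq\sum_{i,j}e^{\ii\xi\cdot(z_i-z_j)}\eps_i^\top M\eps_j
=\Bigl|\sum_je^{\ii\xi\cdot z_j}M^{1/2}\eps_j\Bigr|^2\ge0 .
\]
Since $A(z_i)-A(z_j)=W(z_i-z_j)$, formulas \eqref{eq:kernel} and
\eqref{eq:gram} give
\[
N_{l-1}(\bz)^2=\int_{\R^{d_{l-1}}}\frac{P(\xi)}{\rho(\xi)^{s_{l-1}}}\dd\xi,
\qquad
N_l\bigl(A(\bz)\bigr)^2
=\int_{\R^{d_l}}\frac{P(W^\top\omega)}{\rho(\omega)^{s_l}}\dd\omega .
\]
In the second integral write $\omega=\eta+\rho(\eta)^{1/2}\zeta$, with
$\eta\in\ran W$ and $\zeta$ in the $q_l$-dimensional orthogonal complement
$\ker W^\top$. Then
\[
W^\top\omega=W^\top\eta,\qquad
\rho(\omega)=\rho(\eta)\rho(\zeta),\qquad
\mathrm d\omega=\rho(\eta)^{q_l/2}\dd\zeta\dd\eta .
\]
The integral over $\zeta$ thus factors out as $c_l$. By the definition of
$\Lambda_l(W)$ and $P\ge0$,
\[
N_l\bigl(A(\bz)\bigr)^2
=c_l\int_{\ran W}\frac{P(W^\top\eta)}{\rho(\eta)^{s_l-q_l/2}}\dd\eta
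\le\Lambda_l(W)^2\int_{\ran W}
\frac{P(W^\top\eta)}{\rho(W^\top\eta)^{s_{l-1}}}\det(W^\top W)^{1/2}\dd\eta .
\]
The map $\eta\mapsto\xi=W^\top\eta$ is a bijection from $\ran W$ onto
$\R^{d_{l-1}}$. Its Jacobian is the product of the singular values of $W$,
which is $\det(W^\top W)^{1/2}$. So the last integral is $N_{l-1}(\bz)^2$.
\end{proof}

\subsection{Proof of the unified theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
If $\|h\|_{\mH_l}\le1$, then
$\|h\circ\sigma_l\|_{\mH_l}\le\|\mK_{\sigma_l}\|$. The definition of $N_l$
therefore gives $N_l(\sigma_l(\bz))\le\|\mK_{\sigma_l}\|\,N_l(\bz)$. Apply this
and Lemma~\ref{lem:affine} alternately along
$\Phi=A_L\circ\sigma_{L-1}\circ\cdots\circ\sigma_1\circ A_1$. For every choice
of signs, weights, and biases, we obtain
\[
N_L\bigl(\Phi(\bx)\bigr)\le
N_0(\bx)\prod_{l=1}^{L-1}\|\mK_{\sigma_l}\|\prod_{l=1}^L\Lambda_l(W_l).
\]
On the right, only $N_0(\bx)$ depends on the signs, and
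$\E N_0(\bx)\le\sqrt{n\kappa\Tr M}$ by Lemma~\ref{lem:gram}. Inserting this in
\eqref{eq:forward} proves the theorem.
\end{proof}

\subsection{Proofs of the invertible and injective statements}

\begin{proof}[Proof of Corollary~\ref{cor:inv}]
Here $q_l=0$, $c_l=1$, and $\ran W_l=\R^d$, so the $l$th bracket is
$\Lambda_l(W_l)$. For a common order, use
$\rho(W_l^\top\omega)\le\max\{1,C^2\}\rho(\omega)$ and $|\det W_l|\ge D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inj}]
By \eqref{eq:orders}, $\rho^{s_l-q_l/2}\ge\rho^{s_{l-1}}$. Hence
$\Lambda_l(W_l)$ is at most the $l$th bracket as soon as $c_l\le G_l^2$, which
we check on a test function.

Take $W\in\sW_l$, put $S=\ran W$, and let $U\subset S$ be the centered ball of
radius $\delta>0$, with volume $V$. Choose $v\in\R^m$ with $v^\top M^{-1}v=1$
and define
\[
\widehat h(\eta+\zeta)\coloneqq\one_U(\eta)\,\rho(\zeta)^{-s_l}\,v,
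\qquad\eta\in S,\quad\zeta\in S^\perp .
\]
This function is integrable, real, and even, so $h$ takes values in $\R^m$. For
$x\in S$ we have $h(x)=c_l\,v\int_Ue^{\ii\eta\cdot x}\dd\eta$, so $h|_S$ has
Fourier transform $c_l\one_Uv$. Since $\rho\ge1$, and since
$\rho(\eta+\zeta)\le(1+\delta^2)\rho(\zeta)$ for $\eta\in U$,
\[
\bigl\|h|_S\bigr\|_{H_M^{s_{l-1}}(S)}^2\ge c_l^2V,
\qquad
\|h\|_{\mH_l}^2\le(1+\delta^2)^{s_l}c_lV .
\]
Thus $G_l^2\ge c_l(1+\delta^2)^{-s_l}$. Let $\delta\to0$.
\end{proof}

\subsection{The value of the restriction constant}\label{app:byproduct}

None of the bounds uses the reverse inequality $G_l\le\sqrt{c_l}$; we prove it
to justify Remark~\ref{rem:constants}. Let $W\in\sW_l$, and let the columns of
$Q$ be an orthonormal basis of $\ran W$. Then $\Lambda_l(Q)=\sqrt{c_l}$ by
\eqref{eq:orders} and \eqref{eq:Lambda}. For $\|h\|_{\mH_l}\le1$,
Lemma~\ref{lem:affine} and \eqref{eq:gram} show that
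\[
\sum_ik_{s_{l-1}}(\cdot,z_i)M\eps_i\longmapsto
\sum_i\langle\eps_i,h(Qz_i)\rangle
\]
is a well-defined linear functional of norm at most $\sqrt{c_l}$ on the span of
the kernel sections, which is dense in $\mH_{l-1}$. By the reproducing
identity, its Riesz representative is $h\circ Q$. This is $h|_{\ran W}$ in
orthonormal coordinates, so $G_l\le\sqrt{c_l}$.

\section{Proof of the Brownian Bound}\label{app:brownian}

\begin{proof}[Proof of Theorem~\ref{thm:brownian}]
Let $I_x$ be the closed interval with endpoints $0$ and $x$. It has length
$|x|$, and the symmetric difference of $I_x$ and $I_{x'}$ has length $|x-x'|$.
Hence $k_{\mathrm B}(x,x')$ is the length of $I_x\cap I_{x'}$. Writing
$N=N_{\mH_{\mathrm B}}$, we get from \eqref{eq:gram} that
\[
N(\bz)^2=\int_{\mX}P_{\bz}(t)\dd t,
\qquad
P_{\bz}(t)\coloneqq\Bigl|\sum_i\one_{I_{z_i}}(t)\,M^{1/2}\eps_i\Bigr|^2 .
\]
Each $\Phi\in\mP$ is continuous and strictly monotone and fixes $0$, so
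$I_{\Phi(x)}=\Phi(I_x)$. Thus $P_{\Phi(\bx)}$ vanishes outside $\Phi(\mX)$, and
$P_{\Phi(\bx)}\circ\Phi=P_{\bx}$. The substitution $t=\Phi(u)$ gives
\[
N\bigl(\Phi(\bx)\bigr)^2=\int_{\mX}P_{\bx}(u)\,|\Phi'(u)|\dd u
\le\|\Phi'\|_\infty\,N(\bx)^2 .
\]
Since $k_{\mathrm B}(x,x)=|x|\le R$, Lemma~\ref{lem:gram} gives
$\E N(\bx)\le\sqrt{nR\Tr M}$. Now apply \eqref{eq:forward}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:brownian}]
Because $0<|W_l|\le1$, every layer is an injective $C^1$ map of $\mX$ into
itself that fixes $0$. So is their composition $\Phi$, and the chain rule gives
$\|\Phi'\|_\infty\le\prod_{l=1}^L|W_l|\prod_{l=1}^{L-1}\|\sigma_l'\|_\infty$.
The claim follows from Theorem~\ref{thm:brownian}.
\end{proof}

\end{document}
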